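# Exact Optimality Conditions for Quadratic Programming Problems with Curved Constraints in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the local and the strict local solutions of a quadratic program with finitely many convex quadratic constraints in a Hilbert space, provided that the Hessians of the active constraints are multiples of one operator along certain polyhedral sets. No constraint qualification or compactness is needed, and nonconvex constraints are allowed at regular points. The characterization of Vu Van Dong is the case of a regular point and the zero operator. For an arbitrary quadratic objective on a finite intersection of balls and half-spaces, our criterion reduces to explicit conditions of order at most four and one Legendre-type alternative. For convex constraints and Legendre objectives, local optimality can always be tested on finite-dimensional sections. At nondegenerate stationary points we determine exactly when two-dimensional sections suffice for all such objectives.

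## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We are concerned with the local solutions of

$$
\min\ f(x):=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad g_i(x):=\tfrac12\langle x,Q_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,m, \tag{QCQP}
$$

with bounded self-adjoint operators $Q,Q_i$, vectors $c,c_i\in\mathcal H$ and real numbers $\alpha_i$. We write $F$ for the feasible set and $I(\bar x)$ for the set of indices active at $\bar x\in F$. The point $\bar x$ is *regular* if some $e\in\mathcal H$ satisfies $\langle\nabla g_i(\bar x),e\rangle<0$ for all $i\in I(\bar x)$. The *convex case* is the one in which every $Q_i$ is positive semidefinite. The objective is never assumed convex.

Under linear constraints, local optimality is equivalent to the first-order condition together with nonnegativity of $Q$ on the critical cone $C$. This is due to Majthay [15] and Contesse [7]; see also Borwein [4] and, for Hilbert spaces, Bonnans and Shapiro [3, Theorem 3.130]. Vu Van Dong [8, Theorems 4.1 and 4.6] proved this equivalence and its strict version in the convex case, at regular points satisfying

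$$
h\in C,\quad i\in I(\bar x),\quad \langle\nabla g_i(\bar x),h\rangle=0\quad\Longrightarrow\quad\langle h,Q_ih\rangle=0. \tag{H}
$$

This hypothesis excludes curvature along critical directions. It fails at every stationary boundary point of a ball of dimension at least two.

The closest exact results that allow curvature are finite-dimensional. Following Martínez [16], Wang and Xia [19] showed that the classical second-order sufficient condition is necessary at a local nonglobal minimizer on a ball. Wang, Song and Xia [18] treated one general quadratic constraint under joint definiteness. Ai, Zhang and Yuan [1] removed joint definiteness for strict local nonglobal minimizers, and observed that their necessary condition for the nonstrict ones is not sufficient [1, Remark 2.14]. Homogeneous problems with two constraints are studied in [17]. Problems with several balls and half-spaces have been studied from the viewpoint of global optimization [2, 6]. For them the theorem of Wang and Xia fails (Example 5.3).

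Our aim is an exact characterization that allows curvature, any number of constraints and infinite dimension. We replace (H) by a weaker hypothesis (H1), which holds in particular whenever the active Hessians are multiples of a single operator $B$. We prove the following.

- Under (H1), Theorem 4.1 characterizes local and strict local solutions. It applies at every feasible point in the convex case, and at regular points otherwise. It contains the two theorems of [8] just quoted.
- If moreover $B$ is positive semidefinite and some $Q+\nu B$ is a Legendre operator, Theorem 5.1 turns the criterion into conditions of order at most four and a Legendre-type alternative. For balls and half-spaces all these hypotheses hold automatically.
- In the convex case with $Q$ Legendre, and without (H1), a feasible point that is not a local solution admits a polynomial arc of descent (Theorem 6.1). At nondegenerate stationary points, the positive semidefinite form of (H1) is necessary and sufficient for planes to detect nonoptimality for all Legendre $Q$ (Theorem 6.2).

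Section 2 collects the tools, and Section 3 draws the consequences of the first-order condition. Sections 4, 5 and 6 contain the three groups of results above, and Section 7 concludes.

## 2. Notations and preliminary results

We fix $\bar x\in F$ and make the **standing assumption** that we are in the convex case or that $\bar x$ is regular. After a translation, $\bar x=0$ and $f(0)=0$. For a bounded self-adjoint operator $L$ we put

$$L[x]=\tfrac12\langle x,Lx\rangle,\qquad\text{so that}\qquad L[x+y]=L[x]+\langle Lx,y\rangle+L[y].$$

We write $L\succeq0$ for positive semidefiniteness and $[t]_+=\max\{t,0\}$. The letter $K$ denotes positive constants that may change from line to line.

The first lemma is an elementary instance of facial reduction (cf. [5]).

**Lemma 2.1.** *Let $X$ be the closed linear span of $F$, and let $J$ be the set of $i\in I(0)$ for which $g_i$ is not identically zero on $F$. Near $0$, the set $F$ coincides with $\{x\in X\mid g_i(x)\le0,\ i\in J\}$. There is $e\in X$ with $\langle\nabla g_i(0),e\rangle<0$ for all $i\in J$. If $0$ is regular, then $X=\mathcal H$ and $J=I(0)$.*

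*Proof.* If $0$ is regular, a small positive multiple of the vector in the definition satisfies all constraints strictly, and every assertion follows.

Consider the convex case. For $i\in I(0)\setminus J$ and $x\in F$ we have $g_i(tx)=0$ for $t\in[0,1]$. Hence $\langle\nabla g_i(0),x\rangle=0$ and $Q_i[x]=0$, that is, $Q_ix=0$. So $g_i$ vanishes on $X$, which gives the first assertion. For each $i\in J$ choose a point of $F$ at which $g_i<0$, and let $e$ be the average of these points ($e=0$ if $J=\emptyset$). By convexity, $\langle\nabla g_i(0),e\rangle\le g_i(e)<0$. ∎

From now on we work in $X$. Let $a$ and $a_i$ be the orthogonal projections of $\nabla f(0)$ and $\nabla g_i(0)$ onto $X$. We keep the letters $Q,Q_i$ for the compressions of these operators to $X$. Thus

$$f(x)=\langle a,x\rangle+Q[x],\qquad g_i(x)=\langle a_i,x\rangle+Q_i[x]\qquad(x\in X,\ i\in J).$$

By Lemma 2.1, the tangent cone and the critical cone at $0$ are

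$$T=\{h\in X\mid\langle a_i,h\rangle\le0,\ i\in J\},\qquad C=\{h\in T\mid\langle a,h\rangle=0\}.$$

**Lemma 2.2** (Hoffman [11]). *For vectors $b_1,\dots,b_p$ of a Hilbert space there is $\gamma>0$ such that, whenever $P_\eta=\{x\mid\langle b_j,x\rangle\le\eta_j,\ j\le p\}$ is nonempty,*
$$\operatorname{dist}(x,P_\eta)\le\gamma\sum_j[\langle b_j,x\rangle-\eta_j]_+\quad\text{for all }x.$$

This lemma, like the linear programming facts used below, reduces to finite dimensions by projection onto the span of the vectors involved.

**Definition 2.3.** A bounded self-adjoint operator $L$ is *Legendre* if it is coercive on a closed subspace $Y$ of finite codimension, that is, $L[y]\ge\delta\|y\|^2$ on $Y$ for some $\delta>0$.

Equivalently, $L[\cdot]$ is weakly sequentially lower semicontinuous, and $x_k\rightharpoonup x$ together with $L[x_k]\to L[x]$ implies $x_k\to x$; see [10] and [3, Section 3.3]. In particular, $\liminf L[y_k]>0$ for every orthonormal sequence $(y_k)$.

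Square-root error bounds of the following kind are known in finite dimensions; see Luo and Sturm [14]. We prove the version that we need.

**Lemma 2.4.** *Let $Y\subset X$ be a closed subspace and $\Gamma=\{x\in Y\mid\langle b_j,x\rangle\le0,\ j\le p\}$. Let $A$ be Legendre, with $A[\cdot]\ge0$ on $\Gamma$. Then there is a finite union $Z\subset\Gamma$ of finitely generated convex cones such that $A[\cdot]=0$ on $Z$ and*
$$\operatorname{dist}(x,Z)\le K\sqrt{A[x]}\quad\text{for all }x\in\Gamma.$$

*Proof.* Call $z\in\Gamma$ a zero if $A[z]=0$. Since $A[z+tx]\ge0$ for $x\in\Gamma$ and $t\ge0$, every zero satisfies $\langle Az,x\rangle\ge0$ on $\Gamma$. We use induction on $p$.

Suppose first that all zeros lie in $\Gamma\cap(-\Gamma)$, as happens when $p=0$. Then $\langle Az,x\rangle=0$ for every zero $z$ and every $x\in\Gamma$. So the zeros form a subspace $Z$, which is finite-dimensional because $A$ is Legendre. Projection onto $Z^\perp$ maps $\Gamma$ into $\Gamma\cap Z^\perp$ and preserves $A[\cdot]$. It therefore suffices to show that $A$ is coercive on $\Gamma\cap Z^\perp$. Otherwise this cone contains unit vectors $x_k\rightharpoonup x$ with $A[x_k]\to0$. Then $x$ is a zero in $Z^\perp$, so $x=0$. The Legendre property gives $x_k\to0$, which is absurd.

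Suppose next that some zero $z$ has $\langle b_j,z\rangle<0$ for at least one $j$. The induction hypothesis, applied to all the faces $\Gamma\cap b_j^\perp$, provides finitely many cones $Z_l$. Let $Z_l'$ be generated by $z$ and those generators $h$ of $Z_l$ for which $\langle Az,h\rangle=0$. Then $Z_l'\subset\Gamma$, and $A[\cdot]$ vanishes on $Z_l'$.

Given $x\in\Gamma$, take the largest $t\ge0$ with $y=x-tz\in\Gamma$. Then $y$ lies in one of the faces, and
$$\varepsilon^2:=A[x]=t\langle Az,y\rangle+A[y]$$
is a sum of two nonnegative terms. Hence $\|y-y'\|\le K\varepsilon$ for some $l$ and some $y'\in Z_l$. Moreover, $t\le\varepsilon$ or $\langle Az,y\rangle\le\varepsilon$.

In the first case $\operatorname{dist}(x,Z_l)\le K\varepsilon$. In the second case $\langle Az,y'\rangle\le K\varepsilon$. Writing $y'$ as a nonnegative combination of the generators of $Z_l$, we see that each generator $h$ with $\langle Az,h\rangle>0$ has coefficient at most $K\varepsilon$. Thus $\operatorname{dist}(x,Z_l')\le K\varepsilon$. The set $Z=\bigcup_l(Z_l\cup Z_l')$ has the required properties. ∎

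## 3. First-order optimality conditions

Every local solution satisfies

$$\langle a,h\rangle\ge0\quad\text{for all }h\in T. \tag{3.1}$$

Indeed, if $h\in T$ violates (3.1), then $h+\varepsilon e$ is a feasible direction of descent for small $\varepsilon>0$. By Farkas' lemma, (3.1) says that the multiplier set
$$\Lambda=\Big\{\lambda\in\mathbb R^J_+\ \Big|\ a+\sum_{i\in J}\lambda_ia_i=0\Big\}$$
is nonempty. Taking the inner product with $e$ shows that $\Lambda$ is bounded.

Assume (3.1). For $\tau\in\mathbb R^J$, consider the linear program familiar from second-order analysis [3, Section 3.2]:
$$\min\{\langle a,h\rangle\mid h\in X,\ \langle a_i,h\rangle+\tau_i\le0,\ i\in J\}.$$
Large multiples of $e$ are feasible. By duality, the value is $v(\tau)=\max_{\lambda\in\Lambda}\lambda\cdot\tau$, and the solution set

$$S(\tau)=\{h\in X\mid\langle a,h\rangle\le v(\tau),\ \langle a_i,h\rangle+\tau_i\le0,\ i\in J\} \tag{3.2}$$

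is nonempty. A feasible $h$ belongs to $S(\tau)$ exactly when some $\lambda\in\Lambda$ satisfies $\lambda_i(\langle a_i,h\rangle+\tau_i)=0$ for all $i$. We also have
$$S(0)=C,\qquad S(\tau)+C=S(\tau),\qquad S(t\tau)=tS(\tau)\quad(t>0).$$

Put $q(x)=(Q_i[x])_{i\in J}$ and
$$M=\{x\in X\mid x\in S(q(x))\}.$$
Thus $x\in M$ if and only if, for some $\lambda\in\Lambda$, we have $g_i(x)\le0$ and $\lambda_ig_i(x)=0$ for all $i\in J$.

The next statement is an instance of the known principle that optimality can be tested on an identifiable set; see [9] and [12, Corollaries 2.7 and 2.8]. We give a direct proof by the usual Lyusternik iteration.

**Proposition 3.1.** *Assume (3.1). Then $0$ is a local solution of (QCQP) if and only if it is a local minimizer of $f$ on $M$. The same holds for strict local solutions and strict local minimizers.*

*Proof.* Necessity is clear, since $M\subset F$ near $0$. For sufficiency, let
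$$r(x)=[\langle a,x\rangle-v(q(x))]_++\sum_{i\in J}[g_i(x)]_+,$$
so that $M=r^{-1}(0)$. Let $x'$ be the projection of $x$ onto $S(q(x))$. Lemma 2.2 gives $\|x'-x\|\le\gamma r(x)$. By (3.2) and the Lipschitz continuity of $v$,
$$r(x')\le K|q(x')-q(x)|\le K(\|x\|+\|x'\|)\,r(x).$$
So there is $\rho>0$ such that $r(x')\le r(x)/2$ whenever $\|x\|,\|x'\|\le\rho$. If $\|x\|+2\gamma r(x)\le\rho$, the iterates of $x\mapsto x'$ remain in the ball of radius $\rho$. They converge to a point $y\in M$ with $\|x-y\|\le2\gamma r(x)$.

On $F$ we have $f=r+\omega$, where $\omega(x)=Q[x]+v(q(x))$. The Lipschitz constant of $\omega$ on a ball about $0$ tends to zero with the radius. Consequently
$$f(x)\ge f(y)+\tfrac12r(x)$$
for all $x\in F$ near $0$. Since $y\to0$ as $x\to0$, both assertions follow. ∎

## 4. Second-order optimality conditions

Since (3.1) is necessary, it costs nothing to assume it. Our hypothesis on the constraints is the following.

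**(H1)** *There are a bounded self-adjoint operator $B$ on $X$ and a vector $\beta\in\mathbb R^J$ such that, for every $i\in J$ and every $t\in\{B[x]\mid x\in X\}$,*
$$h\in S(t\beta),\quad\langle a_i,h\rangle+t\beta_i=0\quad\Longrightarrow\quad Q_i[h]=\beta_iB[h].$$

It involves the objective only through $a$. It holds in each of these situations:

1. The point is regular and (H) holds. Take $B=0$ and $\beta=0$.
2. $Q_i=\beta_iB$ for all $i\in J$. This covers any number of balls and half-spaces, and also one arbitrary quadratic constraint together with any number of linear ones.

For $\sigma\in\{1,-1\}$ define the polyhedron and the operator
$$P_\sigma=S(\sigma\beta),\qquad A_\sigma=Q+\sigma v(\sigma\beta)B.$$
In situation 2, $A_\sigma$ is the Hessian of the Lagrangian for any multiplier that maximizes $\sigma\lambda\cdot\beta$ over $\Lambda$.

**Theorem 4.1.** *Suppose that the constraints are convex or that $0$ is regular, and that (3.1) and (H1) hold. Then $0$ is a local solution of (QCQP) if and only if*

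$$Q[h]\ge0\quad\text{for all }h\in C\setminus\{0\}\text{ with }B[h]=0, \tag{4.1}$$

*and there is $\kappa>0$ such that, for $\sigma=\pm1$,*

$$A_\sigma[w]\ge0\quad\text{for all }w\in P_\sigma\text{ with }\sigma B[w]>\kappa\|w\|. \tag{4.2}$$

*It is a strict local solution if and only if these conditions hold with $Q[h]>0$ and $A_\sigma[w]>0$.*

*Proof.* We first show that, near $0$, the set $M$ coincides with
$$M'=\{x\in X\mid x\in S(B[x]\beta)\}.$$
For small $x\in X$ put
$$t=B[x],\qquad u_i=\langle a_i,x\rangle+t\beta_i,\qquad s=[\langle a,x\rangle-v(t\beta)]_++\sum_{i\in J}[u_i]_+.$$
Then $x\in M'$ if and only if $s=0$.

Fix $i\in J$ and consider the pairs $(h,t')$ such that $t'$ is a value of $B[\cdot]$, $h\in S(t'\beta)$, and $\langle a_i,h\rangle+t'\beta_i=0$. The values of $B[\cdot]$ form $\{0\}$, a closed half-line or $\mathbb R$, and $v(t'\beta)$ is linear on each half-line. So the pairs with $t'\ge0$ form a polyhedral cone, and so do those with $t'\le0$.

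Project $(x,t)$ onto the cone that matches the sign of $t$. By Lemma 2.2 we obtain $(h,t')$ with $\|x-h\|\le K(s+|u_i|)$. Also $\|h\|\le\|(x,t)\|\le2\|x\|$. Since $(Q_i-\beta_iB)[h]=0$ by (H1),

$$|g_i(x)-u_i|=|(Q_i-\beta_iB)[x]|\le K\|x\|\,(s+|u_i|). \tag{4.3}$$

Let $x\in M'$ be small. By (4.3), the numbers $g_i(x)$ and $u_i$ are both zero or both negative. A multiplier complementary to $(u_i)$ is therefore complementary to $(g_i(x))$, and $x\in M$.

Conversely, let $x\in M$ be small, with complementary multiplier $\lambda$. If $u_i>0$ or $\lambda_i>0$, then $|u_i|\le|g_i(x)-u_i|$, and (4.3) gives $|u_i|\le K\|x\|s$. Furthermore,
$$\langle a,x\rangle-v(t\beta)\le\langle a,x\rangle-t\lambda\cdot\beta=-\sum_i\lambda_iu_i.$$
As $\Lambda$ is bounded, we conclude that $s\le K\|x\|s$. Hence $s=0$ and $x\in M'$.

We now parametrize $M'$ by an inversion. Its points with $B[x]=0$ form the cone $\{h\in C\mid B[h]=0\}$, on which $f=Q[\cdot]$. The map $w\mapsto w/|B[w]|$ is an involution of $\{w\mid\sigma B[w]>0\}$. By the homogeneity of $S$, the points of $M'$ with $\sigma B[x]>0$ are exactly

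$$x=\frac{w}{|B[w]|},\qquad w\in P_\sigma,\quad\sigma B[w]>0. \tag{4.4}$$

At such a point,

$$f(x)=v(B[x]\beta)+Q[x]=A_\sigma[x]=\frac{A_\sigma[w]}{B[w]^2}. \tag{4.5}$$

Finally, $\|x\|<1/\kappa$ if and only if $\sigma B[w]>\kappa\|w\|$. Both assertions now follow from Proposition 3.1. ∎

**Remark 4.2.** For $B=0$, condition (4.2) is void and (4.1) is nonnegativity of $Q$ on $C$. We recover [8, Theorems 4.1 and 4.6], and see that either regularity or convexity can be omitted from them. In the absence of regularity, (H) is needed only for $i\in J$.

For a single constraint, (4.2) can be expressed on the tangent hyperplane.

**Corollary 4.3.** *Let $m=1$, with $Q_1$ arbitrary, $g_1(0)=0$ and $\nabla g_1(0)\ne0$. Suppose that $a+\lambda a_1=0$ with $\lambda\ge0$, and put $A=Q+\lambda Q_1$. Then $0$ is a local solution if and only if either $A\succeq0$, or $\lambda>0$ and there is $\delta>0$ such that*

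$$A[h]\ge\delta\,|Q_1[h]|\,\big(|Q_1[h]|+\|Ah\|\big)\quad\text{for all unit vectors }h\perp a_1. \tag{4.6}$$

*Proof.* We have $f=A[\cdot]-\lambda g_1$, so $A\succeq0$ implies global optimality. Otherwise choose $w_0$ with $\alpha:=-A[w_0]>0$ and $\langle a_1,w_0\rangle=-1$. If $\lambda=0$, small positive multiples of $w_0$ are feasible and have $f<0$. So let $\lambda>0$.

Apply Theorem 4.1 with $B=Q_1$ and $\beta=1$. Here $C=a_1^\perp$, $A_{\pm1}=A$ and $P_{\pm1}=\pm(w_0+C)$. Thus (4.2) says that
$$|B[w]|\le\kappa\|w\|\quad\text{on}\quad N=\{w\in w_0+C\mid A[w]<0\}.$$
Together with (4.1) this forces $A[\cdot]\ge0$ on $C$, as one sees on the lines $w_0+\mathbb Rh$. Condition (4.6) forces the same. We may therefore assume $A[\cdot]\ge0$ on $C$, and it remains to compare (4.2) with (4.6).

For a unit vector $h\in C$ put $p=|\langle Aw_0,h\rangle|$ and $t(h)=\sup\{|t|\mid w_0+th\in N\}$. If $A[h]=0$, then $t(h)=\infty$. Otherwise
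$$t(h)=\frac{p+\sqrt{p^2+4\alpha A[h]}}{2A[h]}.$$
In particular $t(h)$ is bounded away from zero. Uniformly in $h$, the norm $\|w_0+th\|$ is comparable to $1+|t|$, and $B[w_0+th]=t^2B[h]+O(1+|t|)$. Hence (4.2) holds if and only if $t(h)|B[h]|$ is bounded over the unit vectors $h\in C$ with $B[h]\ne0$. This is equivalent to the two inequalities
$$B[h]^2\le KA[h],\qquad p\,|B[h]|\le KA[h].$$
We have $p\le K\|Ah\|$. The Cauchy–Schwarz inequality for $A$ on $C$, with $X=C\oplus\mathbb Rw_0$, gives $\|Ah\|\le K(p+\sqrt{A[h]})$. So the two inequalities are equivalent to (4.6). ∎

For a ball, (4.6) is coercivity of $A$ on $a_1^\perp$. This extends the theorem of Wang and Xia [19] to Hilbert spaces. Corollary 4.3 also covers nonstrict minimizers without joint definiteness, the situation of [1, Remark 2.14].

The next example shows that the rate $\kappa\|w\|$ in (4.2) carries information that no finite-dimensional section detects.

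**Example 4.4.** Let $\mathcal H=\mathbb R\times\ell^2$, $x=(s,y)$, $p>0$, and
$$g_1(x)=\sum_n\frac{y_n^2}{n}-s,\qquad f(x)=-g_1(x)+\sum_n\frac{y_n^2}{n^p}-s^2.$$
With $B=Q_1$ and $\beta=1$ we have $P_1=\{s=1\}$ and $A_1[x]=\sum n^{-p}y_n^2-s^2$. Condition (4.1) is void.

If $p\le2$, $w\in P_1$ and $A_1[w]\le0$, then
$$B[w]\le\Big(\sum n^{-2}y_n^2\Big)^{1/2}\|y\|\le\|w\|.$$
So $0$ is a strict local solution. If $p>2$, the points $w_n=(1,\frac12n^{p/2}e_n)$ satisfy $A_1[w_n]<0$ and $B[w_n]/\|w_n\|\to\infty$. So $0$ is not a local solution.

Nevertheless, for every $p$ the origin is a local solution on each finite-dimensional subspace. Indeed, feasible points with $f<0$ satisfy $0\le-g_1<s^2$ and $\sum n^{-p}y_n^2<s^2$. The first relation gives $s=O(\|x\|^2)$. By the second, no sequence of such points tending to $0$ can have norm-convergent directions $x/\|x\|$.

## 5. Third- and fourth-order optimality conditions

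In this section $B\succeq0$, so only $\sigma=1$ matters. We write $A=A_1$ and $P=P_1$, and put
$$C_0=\{h\in C\mid A[h]=0,\ Bh\ne0\}.$$
The following theorem eliminates the unknown constant $\kappa$.

**Theorem 5.1.** *Suppose that the constraints are convex or that $0$ is regular. Assume (3.1) and (H1) with $B\succeq0$, and assume that $Q+\nu B$ is Legendre for some $\nu\in\mathbb R$. Then $0$ is a local solution of (QCQP) if and only if the following four conditions hold:*

- **(a)** *$A[h]\ge0$ for all $h\in C$;*
- **(b)** *$\langle Ah,w\rangle\ge0$ for all $h\in C_0$ and $w\in P$;*
- **(c)** *$A[w]\ge0$ whenever $h\in C_0$, $w\in P$ and $\langle Ah,w\rangle=0$;*
- **(d)** *$A$ is Legendre, or $A[\cdot]\ge0$ on $P$.*

*If $A$ is Legendre, then $0$ is a strict local solution if and only if (a) and (b) hold, (c) holds with $A[w]>0$, and $A[h]>0$ for all nonzero $h\in C\cap\ker B$.*

*Proof. Necessity.* Let $0$ be a local solution. For $h\in C\cap\ker B$, condition (4.1) gives $A[h]=Q[h]\ge0$. Now let $h\in C$ with $Bh\ne0$, and let $w\in P$. For large $t$ we have $w+th\in P$ and $B[w+th]>\kappa\|w+th\|$. Hence, by (4.2),

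$$A[w+th]=t^2A[h]+t\langle Ah,w\rangle+A[w]\ge0\quad\text{for all large }t. \tag{5.1}$$

This proves (a), (b) and (c). At a strict local solution, (4.1) and (5.1) are strict, which gives the strict conditions.

Suppose that (d) fails, and take $w\in P$ with $A[w]<0$. The operator $A$ is coercive on no closed subspace of finite codimension. So we can choose inductively an orthonormal sequence $(y_k)$, orthogonal to $a$ and to all $a_i$, with $A[y_k]\le1/k$. Since $y_k\in C$, (a) gives $A[y_k]\to0$. On the other hand, $\liminf(Q+\nu B)[y_k]>0$, and $Q+\nu B-A$ is a multiple of $B$. Therefore $\delta:=\liminf B[y_k]>0$.

For fixed $t>0$, the points $w+ty_k\in P$ satisfy
$$A[w+ty_k]\to A[w]<0,\qquad\liminf_kB[w+ty_k]\ge\delta t^2,\qquad\|w+ty_k\|\le\|w\|+t.$$
For large $t$ this contradicts (4.2).

*Sufficiency.* Condition (a) implies (4.1). If $A[\cdot]\ge0$ on $P$, then (4.2) holds too. So let $A$ be Legendre, and suppose that there are

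$$w_k\in P\quad\text{with}\quad A[w_k]\le0,\qquad B[w_k]>k\|w_k\|. \tag{5.2}$$

We claim that there is $h\in C_0$ with $\langle Ah,w_k\rangle=0$ for some $k$. The claim completes the proof. If (4.2) failed, we could choose the $w_k$ with $A[w_k]<0$, contradicting (c). If the strict form of (4.2) failed, we would contradict the strict form of (c).

*Step 1: decomposition of $w_k$.* By (5.2), $\rho_k:=\|w_k\|^{1/2}\to\infty$. By Lemma 2.2, $\operatorname{dist}(\cdot,C)$ is bounded on $P$. So the projection $\hat w_k$ of $w_k$ onto $C$ satisfies $A[\hat w_k]\le K\rho_k^2$. Lemma 2.4, with $\Gamma=C$, gives $\operatorname{dist}(w_k,Z)\le K\rho_k$.

Pass to a subsequence along which the nearest points lie in one of the cones that make up $Z$, and expand them in its generators. We may assume that each coefficient, divided by $\rho_k$, is bounded or tends to infinity. Moving the terms of the first kind into the remainder, we obtain

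$$w_k=z_k+d_k,\qquad z_k=\sum_{j=1}^n\zeta_{kj}h_j,\qquad\|d_k\|\le K\rho_k,\qquad\frac{\zeta_{kj}}{\rho_k}\to\infty. \tag{5.3}$$

Here $h_j\in C$. Since $A[\cdot]$ vanishes on the cone generated by these vectors, $\langle Ah_j,h_l\rangle=0$ for all $j,l$.

If $n=0$, or if all $Bh_j=0$, then $B[w_k]=B[d_k]\le K\|w_k\|$, contrary to (5.2). So we may assume $Bh_1\ne0$. For every $j$ and all small $\varepsilon>0$ we have $h_j+\varepsilon h_1\in C_0$. Letting $\varepsilon\to0$ in (b), we get

$$\langle Ah_j,w\rangle\ge0\quad\text{for all }w\in S(t\beta),\ t\ge0. \tag{5.4}$$

The case $t=0$ follows from $P+C=P$. After rescaling $h_1$ by a positive factor if necessary, $h=h_1+\dots+h_n$ belongs to $C_0$. Put
$$\ell_k=\langle Ah,w_k\rangle=\langle Ah,d_k\rangle,\qquad\text{so that}\quad0\le\ell_k\le K\rho_k.$$

*Step 2: a lower bound for $A[d_k]$.* The set
$$\{(w,t)\mid t\ge0,\ w\in S(t\beta),\ \langle Ah,w\rangle\le0\}$$
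is a polyhedral cone. The pair $(w_k,1)$ violates at most its last inequality. By Lemma 2.2, the cone contains a pair $(w_k',t_k)$ with $\|w_k-w_k'\|\le K\ell_k$. By (5.4), $\langle Ah_j,w_k'\rangle=0$ for every $j$. Moreover $A[w_k']\ge0$, by (c) if $t_k>0$ and by (a) if $t_k=0$.

Thus $d_k'=w_k'-z_k$ satisfies
$$A[d_k']=A[w_k']\ge0,\qquad\|d_k-d_k'\|\le K\ell_k,\qquad\|d_k'\|\le K\rho_k.$$
It follows that $A[d_k]\ge-K\rho_k\ell_k$.

*Step 3: conclusion.* Using (5.3) and (5.4),
$$0\ge A[w_k]=\sum_j\zeta_{kj}\langle Ah_j,w_k\rangle+A[d_k]\ge\Big(\min_j\zeta_{kj}-K\rho_k\Big)\ell_k.$$
The factor in parentheses is positive for large $k$. Hence $\ell_k=0$, as claimed. ∎

To interpret the conditions, replace $w$ by $w+h/s$ in (4.4), where $h\in C$ and $Bh\ne0$. For small $s>0$ this gives a feasible conic arc $x(s)$, and (4.5) becomes

$$x(s)=\frac{sh+s^2w}{B[h+sw]},\qquad f(x(s))=\frac{s^2A[h]+s^3\langle Ah,w\rangle+s^4A[w]}{B[h+sw]^2}. \tag{5.5}$$

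So (a), (b) and (c) are conditions of order two, three and four. Condition (d) is automatic in finite dimensions. It is also automatic when $Q$ is Legendre and $\beta\ge0$, since then $A-Q\succeq0$.

**Corollary 5.2.** *Suppose that $Q_i=\beta_i\,\mathrm{Id}$ with $\beta_i\ge0$ for all $i$, as for an intersection of closed balls and half-spaces. Let $Q$ and the feasible point $0$ be arbitrary. Then $0$ is a local solution if and only if (3.1) and (a)–(d) hold with $B=\mathrm{Id}$.*

*Proof.* The constraints are convex, (H1) holds, and $Q+\nu\,\mathrm{Id}$ is coercive for large $\nu$. ∎

Neither (b) nor (c) can be omitted, even for one ball and two half-spaces.

**Example 5.3.** In $\mathbb R^3$ let $g_1=\|x\|^2-x_3$, $g_2=-x_1$, $g_3=-x_2$, and $f=-g_1+A[\cdot]$, where
$$A[x]=x_1x_2+x_2^2-4x_2x_3+\xi x_1x_3+\eta x_3^2.$$
Take $B[x]=\|x\|^2$ and $\beta=(1,0,0)$. The only multiplier is $(1,0,0)$, so $A$ is the operator of Theorem 5.1. We have $C=\mathbb R_+^2\times\{0\}$ and $P=C+e_3$.

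Condition (a) holds for all $\xi,\eta$, and $C_0$ consists of the positive multiples of $e_1$. On $P$ we have $\langle Ae_1,w\rangle=w_2+\xi$. If $\xi=w_2=0$, then $A[w]=\eta$. Hence $0$ is a local solution exactly when $\xi>0$, or $\xi=0$ and $\eta\ge0$.

For $\xi=0$ and $\eta=1$ it is a strict local solution. It is not global, because $(0,\frac12,\frac12)$ is feasible with value $-\frac12$. Yet the classical second-order sufficient condition fails along $e_1$.

## 6. Optimality conditions on finite-dimensional sections

We say that $0$ is a local solution *on a subspace $E$* if it is a local minimizer of $f$ on $F\cap E$. The first result needs neither (H1) nor regularity. Its proof combines a Lyapunov–Schmidt reduction with the curve selection lemma [13], in the following form. If $z_0\in\mathbb R^N$ lies in the closure of a set defined near $z_0$ by finitely many strict or nonstrict real-analytic inequalities, then some analytic curve $z(t)$ with $z(0)=z_0$ lies in that set for small $t>0$.

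**Theorem 6.1.** *Let the constraints be convex and let $Q$ be Legendre. If $0$ is not a local solution, there is a polynomial map $p:\mathbb R\to X$ with $p(0)=0$ such that $p(t)\in F$ and $f(p(t))<0$ for small $t>0$. In particular, $0$ is a local solution if and only if it is one on every finite-dimensional subspace.*

*Proof.* If (3.1) fails, a linear $p$ will do. So assume (3.1). Since $F\subset T$, we have $\langle a,x\rangle\ge0$ on $F$.

By weak lower semicontinuity, $f$ attains its minimum on $F\cap\{\|x\|\le1/k\}$ at some $x_k$, and $f(x_k)<0$. For large $k$, this set is described in $X$ by the ball and the constraints in $J$. A small multiple of $e$ is a Slater point. Hence there are $\lambda^k\ge0$ and $\nu_k\ge0$ with

$$a+Qx_k+\sum_{i\in J}\lambda_i^k(a_i+Q_ix_k)+\nu_kx_k=0,\qquad\lambda_i^kg_i(x_k)=0. \tag{6.1}$$

Take the inner product with $x_k$. Since $\langle a_i+Q_ix_k,x_k\rangle=g_i(x_k)+Q_i[x_k]$, we get $\nu_k\le\|Q\|$. The inner product with $e$ then shows that $(\lambda^k)$ is bounded. We may assume $(\lambda^k,\nu_k)\to(\bar\lambda,\bar\nu)$.

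Choose a finite-dimensional subspace $E$ containing $a$ and all $a_i$, such that $Q$ is coercive on $Y=E^\perp$. Let $\Pi$ be the orthogonal projection onto $Y$, and put $G=Q+\sum\lambda_iQ_i+\nu\,\mathrm{Id}$. At $(\bar\lambda,\bar\nu)$ the operator $\Pi G|_Y$ is coercive. Therefore
$$\Phi(u,\lambda,\nu)=u-(\Pi G|_Y)^{-1}\Pi Gu,\qquad u\in E,$$
is analytic near $z_0=(0,\bar\lambda,\bar\nu)$, and $\Phi(z_0)=0$. Applying $\Pi$ to (6.1) shows that $x_k=\Phi(x_k-\Pi x_k,\lambda^k,\nu_k)$. So $z_0$ lies in the closure of
$$\{z\mid f(\Phi(z))<0,\ g_i(\Phi(z))\le0,\ i\in J\}.$$

Curve selection yields an analytic arc $x(t)$ with $x(0)=0$ that is feasible for small $t>0$ and satisfies $f(x(t))=-\delta t^n+O(t^{n+1})$ for some $\delta>0$ and $n\ge1$. Let $p(t)$ be the Taylor polynomial of $x(t)$ of degree $n+1$, plus $t^{n+1}e$. Then
$$g_i(p(t))\le t^{n+1}\langle a_i,e\rangle+O(t^{n+2})\quad(i\in J),\qquad f(p(t))=-\delta t^n+O(t^{n+1}).$$
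All these quantities are negative for small $t>0$. ∎

Example 4.4 shows that the Legendre assumption cannot be dropped. We finish by showing that, at nondegenerate points, (H1) marks the exact limit of the two-dimensional test.

**Theorem 6.2.** *Fix convex constraints and a vector $a$ satisfying (3.1). Consider the statements:*

- **(i)** *(H1) holds with $B\succeq0$ and $\beta\ge0$.*
- **(ii)** *For every Legendre $Q$, if $0$ is a local solution for $f=\langle a,\cdot\rangle+Q[\cdot]$ on every subspace of dimension at most two, then it is a local solution.*

*Then (i) implies (ii). If the $a_i$, $i\in J$, are linearly independent and the multiplier $\lambda$ has only positive components, then (ii) implies (i).*

*Proof.* Assume (i), and suppose that $Q$ is Legendre and $0$ is not a local solution. Then $A$ is Legendre, so one of (a), (b), (c) fails. If (a) fails at some $h\in\ker B$, then $sh\in M'$ and $f(sh)<0$ for $s>0$, and these points are feasible for small $s$. In every other case, (5.5) gives a feasible arc of descent in $\operatorname{span}\{h,w\}$. This proves (ii).

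Now assume (ii) and the nondegeneracy hypotheses. Put $Dx=(\langle a_i,x\rangle)_{i\in J}$ and $g=D+q$. Then $D$ is onto and $S(\tau)=D^{-1}(-\tau)$. If $q$ vanishes on $C=\ker D$, then (i) holds with $B=0$ and $\beta=0$. Otherwise choose a unit vector $h\in\ker D$ with $\beta:=q(h)\ne0$, and note that $\beta\ge0$. Let $\pi$ be the orthogonal projection of $\mathbb R^J$ onto $\beta^\perp$.

Fix $w\in S(\beta)$. We shall prove that $\pi q(w)=0$. Choose a finite-dimensional subspace $E$ containing $h$ and $w$, with $D(E)=\mathbb R^J$ and $E\cap\ker D=\mathbb Rh$. Then
$$\{x\in E\mid\pi Dx=0\}=\operatorname{span}\{h,w\}.$$
Consider the objective
$$f(x)=-\lambda\cdot g(x)+\theta\operatorname{dist}(x,E)^2-|\pi Dx|^2.$$
Its linear part is $\langle a,x\rangle$. For large $\theta>0$ its Hessian is coercive on $E^\perp$, and hence Legendre.

Suppose that a subspace $V$ with $\dim V\le2$ contains feasible points $x_k\to0$ with $f(x_k)<0$. Since all $\lambda_i>0$,

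$$|g(x_k)|+\operatorname{dist}(x_k,E)^2<K|\pi Dx_k|^2. \tag{6.2}$$

This first gives $Dx_k=g(x_k)-q(x_k)=O(\|x_k\|^2)$. Using (6.2) again, we get $g(x_k)=O(\|x_k\|^4)$ and $\operatorname{dist}(x_k,E)=O(\|x_k\|^2)$. Every cluster point of $x_k/\|x_k\|$ thus lies in $V\cap E\cap\ker D$, and so equals $\pm h$. Consequently $h\in V$ and $\dim D(V)\le1$. Since $Dx_k/\|x_k\|^2\to-\beta$, we have $D(V)=\mathbb R\beta$. Then $\pi Dx_k=0$, which contradicts (6.2).

By (ii), $0$ is therefore a local solution. The implicit function theorem gives a smooth curve $x(t)=th+O(t^2)$ in $E$ with $g(x(t))=0$. On this curve $f=-|\pi Dx|^2$, so $\pi Dx(t)=0$ for small $t$. Hence $x(t)\in\operatorname{span}\{h,w\}$ and $\pi q(x(t))=0$.

Since $Dx(t)=-t^2\beta+O(t^3)$, the lines $\mathbb Rx(t)$, for small $t\ne0$, differ from $\mathbb Rh$ and converge to it. So the homogeneous quadratic map $\pi q$ vanishes on infinitely many lines of the plane $\operatorname{span}\{h,w\}$, and hence on the whole plane. In particular $\pi q(w)=0$.

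As $w\in S(\beta)$ was arbitrary, homogeneity shows that $\pi q=0$ on $S(t\beta)$ for $t>0$. Continuity extends this to $t=0$. On these sets $q(x)=B[x]\beta$, where $B=|\beta|^{-2}\sum_i\beta_iQ_i\succeq0$. This is (i). ∎

## 7. Conclusions

Under (H1), we have characterized the local and the strict local solutions of (QCQP) when the constraints are convex or the point is regular. This contains the characterization under (H). It also settles local optimality for every quadratic objective on a finite intersection of balls and half-spaces in a Hilbert space.

When (H1) fails, we give no criterion of bounded order. For convex constraints and Legendre objectives, polynomial arcs still detect nonoptimality. At nondegenerate points where (H1) fails, there is always a Legendre objective for which planes do not.
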